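# The Plug-In $p$-Dirichlet Energy with an Inconsistent Density Estimate: Sharp Bandwidth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many labels can be extended to a cloud of $n$ points in dimension $d$ by minimising the continuum $p$-Dirichlet energy, $p>d$, weighted by a squared kernel density estimate. This scheme is known to be consistent at bandwidths $h$ for which the estimate converges locally uniformly to the density $\rho$. We ask what it computes at smaller bandwidths, for the Gaussian kernel on a cube. As long as $nh^d(\log n)^{d/2}\to\infty$, the output is uniformly within $n^{-c}$ of the minimiser of a deterministic energy, in which $\rho^2$ is replaced by an effective weight $A(nh^d\rho)$. If $nh^d(\log n)^{d/2}$ is bounded, each label takes over the domain with probability bounded below. We deduce that the scheme is consistent for all densities exactly when $nh^d\to\infty$. Between the two thresholds it labels points by their mean-shift basins, although the density estimate consists of isolated spikes.

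## 1 Introduction

In semi-supervised learning one observes points $x_1,\dots,x_n\in\mathbb R^d$, most of them drawn from an unknown density $\rho$, and labels $y_1,\dots,y_N$ for the first few. A standard way of labelling the rest is to minimise a graph $p$-Dirichlet energy. If $p>d$ and the graph is suitably scaled, the minimisers converge [22] to the solution of
$$\text{minimise }\int_\Omega\rho^2|\nabla f|^p\quad\text{subject to } f(x_i)=y_i,\ i\le N. \tag{1}$$
Crook, Hurst, Schönlieb, Thorpe and Zygalakis [10] proposed to dispense with the graph and solve (1) with a density estimate in place of $\rho$. They proved consistency when the estimate converges locally uniformly. For a kernel estimate with bandwidth $h$ this leads, through [18], to the condition $nh^d/|\log h|\to\infty$.

The computations in [10] use the Gaussian kernel. The estimate is then positive, so the scheme has a unique output $f_n$ for every $h>0$. Small values of $nh^d$ are not exotic: the example displayed in [10] has $n=2^{17}$ and $nh^2\approx13$. What does the scheme compute when the density estimate is not close to the density? The answer has four regimes.

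| Bandwidth | Behaviour of $f_n$ |
|---|---|
| $nh^d\to\infty$ | converges to the solution of (1) |
| $nh^d\to\lambda\in(0,\infty)$ | converges to the solution of (1) with weight $A(\lambda\rho)$ |
| $(\log n)^{-d/2}\ll nh^d\ll1$ | becomes constant on the gradient-flow basins of labelled clusters |
| $nh^d=O((\log n)^{-d/2})$ | stays random; any one label may take over |

Here $A$ depends only on $p$ and $d$. The second threshold has a simple heuristic explanation. A Gaussian bump stays above a small negative power of $n$ up to a distance of order $h\sqrt{\log n}$, and since $p>d$ a pointwise constraint survives the loss of such a power. What matters is therefore the number of data points within this distance.

Existing analyses of plug-in schemes assume an accurate density estimate. This is true of [10] and of the minimax theory for weighted Laplacians [8, 17]. Rates for graph $p$-Laplacian regularisation are given in [25]. Closer to our regime are [6, 7], which homogenise quadratic graph energies on sparse Poisson clouds of constant intensity. Our first threshold coincides with Devroye's condition for $L^1$ consistency of the estimate [12]. We know of no earlier description of the scheme in the other three regimes.

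Clustering along the gradient flow of the density goes back to [16], and its consistency is usually proved by estimating derivatives of $\rho$ [2]. In our third regime even the values of $\rho$ are not estimated. The density enters through percolation instead, as in Hartigan's analysis of single linkage [20]. The behaviour of $A$ near zero is an instance of the critical path principle of [1], which has been proved for other media in [14, 19].

Our main tool is stochastic homogenisation [11]. The contrast of the weight can be a power of $n$, so we need an error bound that is polynomial in the contrast. For linear equations such a bound is due to Armstrong, Kuusi and Loher [4], following [3]. Non-degenerate operators with $p$-growth are treated at fixed contrast in [9]. We include a proof of the degenerate, isotropic case that we need. It uses the dual subadditive quantities of Armstrong and Smart [5] and, from [3], the idea of applying weak-norm estimates at a scale where these quantities stagnate.

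The results are stated in Section 2 and proved in two parts. Section 3 treats the minimisers, assuming two results on the effective weight. Section 4 proves those two results independently. We conclude in Section 5.

## 2 Setting and Main Results

### 2.1 Notation

Let $\Omega=(0,1)^d$, $Q_R=(0,R)^d$ and $p'=p/(p-1)$. The average of $F$ over $U$ is $\langle F\rangle_U$. Constants $c,C>0$ may depend on $d,p,\rho$ and the labelled pairs, but not on $n$ or $h$. The letter $L$ denotes any factor bounded by $C(\log n)^C$.

We write $J_\delta$ for a radial mollifier supported in $B(0,\delta)$. Before mollification, functions on $\Omega$ are extended by repeated even reflection, and vector fields are extended in the same way as gradients.

### 2.2 Dirichlet Energies and the Effective Weight: Setup

We make the following assumptions throughout.

- **(A1)** $p>d\ge2$.
- **(A2)** $\rho$ is a Lipschitz probability density on $\Omega$ with $0<\rho_-\le\rho\le\rho_+$.
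- **(A3)** The points $x_1,\dots,x_N\in\Omega$ are fixed and distinct, and their labels are not all equal.
- **(A4)** The points $x_{N+1},\dots,x_n$ are independent with density $\rho$.
- **(A5)** $K(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$ and $h=h_n\to0$.

The density estimate and the two governing parameters are
$$\rho_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-x_i}h\Big),\qquad \lambda=\lambda_n=nh^d,\qquad \omega=\omega_n=nh^d(\log n)^{d/2}.$$

**Definition 2.1.** A *weight* is a measurable function $a$ on $\Omega$ bounded above and below by positive constants. A function $f\in W^{1,p}(\Omega)$ is *admissible* if $f(x_i)=y_i$ for $i\le N$. Put $\mathcal E(f;a)=\int_\Omega a|\nabla f|^p$. Its minimum over admissible functions is $\mathcal M(a)$, and the unique minimiser is $f[a]$. The output of the scheme is $f_n=f[\rho_{n,h}^2]$. The scheme is *consistent* if $\|f_n-f[\rho^2]\|_\infty\to0$ in probability.

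For a stationary random field $a\ge0$ with finite mean, set
$$\nu(Q,\xi)=\inf_{\phi\in W_0^{1,p}(Q)}\langle a|\xi+\nabla\phi|^p\rangle_Q,\qquad \hom(a)=\inf_{R>0}\mathbb E\,\nu(Q_R,e_1).$$
By subadditivity, the last infimum is also the limit as $R\to\infty$.

**Definition 2.2.** For $X\subset\mathbb R^d$ let $a[X]=\big(\sum_{z\in X}K(\cdot-z)\big)^2$. The *effective weight* is $A(t)=\hom(a[\Pi_t])$, where $\Pi_t$ is a Poisson process of intensity $t$.

### 2.3 Large Data Asymptotics for Minimisers

For $\lambda\ge(\log n)^2$ the density estimate converges locally uniformly. The first theorem concerns smaller bandwidths.

**Theorem 2.3 (The effective problem).** *There are $c,C>0$ such that, if $\omega\ge C$ and $\lambda\le(\log n)^2$,*
$$\mathbb P\Big(\big\|f_n-f[A(\lambda\rho)]\big\|_{L^\infty(\Omega)}>n^{-c}\Big)\le C\big(e^{-c\omega}+n^{-c}\big).$$

A *cluster* is a connected component $U$ of a set $\{\rho>t\}$. It is *pure with label $y$* if it contains a labelled point and all labelled points in it have label $y$. Its *basin* consists of $U$ and all $x$ for which the solution of $\dot X=\nabla\rho(X)$, $X(0)=x$, satisfies
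$$X(T)\in U\quad\text{and}\quad X([0,T])\subset\Omega\setminus\{x_1,\dots,x_N\}\qquad\text{for some }T\ge0.$$

**Theorem 2.4 (Mean shift).** *Let $\rho\in C^2(\overline\Omega)$, $\lambda_n\to0$ and $\omega_n\to\infty$. If $U$ is a pure cluster with label $y$, then $f_n\to y$ in probability, uniformly on compact subsets of the basin of $U$.*

Suppose, for example, that $\rho$ is a Morse function, that $\nabla\rho$ points strictly inwards on $\partial\Omega$, and that each mode lies in a pure cluster. Then the theorem identifies the limit almost everywhere.

**Theorem 2.5 (Random collapse).** *Let $\sup_n\omega_n<\infty$. There are $c,C>0$, depending also on this supremum, with the following property. For each $i\le N$ and all large $n$, with probability at least $c$,*
$$|f_n(x)-y_i|\le\frac1n\quad\text{whenever}\quad\min_{j\le N,\,j\ne i}|x-x_j|>Cn^{-1/d}\log n .$$

Thus $f_n$ concentrates around no deterministic sequence when $\omega_n$ is bounded, and the threshold in Theorem 2.3 is sharp.

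**Corollary 2.6.** *(i) The scheme is consistent for every density and every set of labelled pairs if and only if $nh^d\to\infty$. (ii) For the uniform density and any given labelled pairs, it is consistent if and only if $nh^d(\log n)^{d/2}\to\infty$.*

### 2.4 Asymptotics for the Effective Weight

Let $r_c\in(0,\infty)$ be the critical radius for percolation of the balls centred at the points of $\Pi_1$.

**Theorem 2.7.** *The function $A$ is positive and non-decreasing, and*
$$\lim_{t\to\infty}\frac{A(t)}{t^2}=1,\qquad\lim_{t\to0}t^{2/d}\log A(t)=-r_c^2 .$$

We reach $A$ through a truncation. For $\theta\in(0,1)$ let
$$a_\theta[X](x)=\theta+\min\Big\{\theta^{-1},\Big(\sum_{z\in X,\ |x-z|\le1/\theta}K(x-z)\Big)^2\Big\},\qquad A_\theta(t)=\hom(a_\theta[\Pi_t]).$$
For a cube $Q$ and a number $b>0$, let $\operatorname{err}(Q;a,b)$ be the least $e\ge0$ such that, for all $\xi\in\mathbb R^d$ and $v\in W^{1,p}(Q)$,
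$$\nu(Q,\xi)\le(1+e)b|\xi|^p,\qquad b|\langle\nabla v\rangle_Q|^p\le(1+e)\langle a|\nabla v|^p\rangle_Q. \tag{2}$$

**Proposition 2.8.** *With $c,C$ depending only on $p$ and $d$:*

1. $\mathbb E\operatorname{err}(Q_R;a_\theta[\Pi_t],A_\theta(t))\le C\theta^{-C}R^{-c}$;
2. $|A_\theta(t)-A_\theta(t')|\le C\theta^{-C}|t-t'|^c$;
3. $A_\theta(t)\to A(t)$ *as $\theta\to0$, for each $t>0$.*

## 3 Convergence of Minimisers

Write $a_n=(\lambda\rho_{n,h})^2=a[\{x_i/h\}_{i\le n}](\cdot/h)$, so that $f_n=f[a_n]$. Let $a_{n,\theta}$ be the corresponding truncation, and put $w=A(\lambda\rho)$ and $w_\theta=A_\theta(\lambda\rho)$. We begin with three standard facts.

**Lemma 3.1.**

1. *If $f$ is admissible and $\mathcal E(f;a)\le(1+\epsilon)\mathcal M(a)$, then $\|f-f[a]\|_\infty^p\le C\epsilon\sup a/\inf a$.*
2. *If weights $b_k$ have common positive upper and lower bounds and $b_k\to a$ a.e., then $f[b_k]\to f[a]$ uniformly.*
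3. *If $V$ is relatively open in $\overline\Omega$ and contains no labelled point, then on $V$ the function $f[a]$ lies between its extreme values on the relative boundary of $V$.*

*Proof.* Clarkson's inequality and the admissibility of $(f+f[a])/2$ give $\mathcal E(f-f[a];a)\le C\epsilon\mathcal M(a)\le C\epsilon\sup a$. Morrey's inequality then gives 1. Subtracting the Euler–Lagrange equations gives
$$\|\nabla(f[b_k]-f[a])\|_p^{p-1}\le C\big\|(b_k-a)|\nabla f[a]|^{p-1}\big\|_{p'}\to0,$$
which proves 2. For 3, truncate $f[a]$ on $V$ and use uniqueness. ∎

### 3.1 Convergence of the Truncated Model

**Lemma 3.2.** *Let $\gamma>0$ be small enough in terms of $p$ and $d$. Let $n$ be large, $\omega\ge1$, $\lambda\le(\log n)^3$ and $n^{-3\gamma}\le\theta\le n^{-\gamma}$. With probability at least $1-\theta$, for either ordering $(b,b')$ of $a_{n,\theta}$ and $w_\theta$ and every admissible $f$, there is an admissible $f'$ with*
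$$\|f'-f\|_\infty\le\theta^2\|\nabla f\|_p,\qquad\mathcal E(f';b')\le(1+\theta)\,\mathcal E(f;b).$$

*Proof.* Call a quantity *negligible* if it is $O(\theta^{-C}n^{-c})$ with exponents depending only on $p$ and $d$. Both weights lie in $[\theta,2/\theta]$.

Partition $\Omega$ into cubes $Q$ with centres $z_Q$ and side $r=Rh$, where $R\asymp n^{1/(2d(d+1))}$. For small $\gamma$ we have $R\ge1/\theta$, so $a_{n,\theta}|_Q$ depends only on the data in the concentric cube $3Q$.

Suppose that $3Q$ lies in $\Omega$ and contains no labelled point. The total variation distance between the data in $3Q$ and a Poisson process of intensity $n\rho(z_Q)$ is at most
$$n\Big(\int_{3Q}\rho\Big)^2+\int_{3Q}|(n-N)\rho-n\rho(z_Q)|\le C(r^d+nr^{d+1})\le Ln^{-1/(2d)}.$$
The remaining cubes have total volume $O(r)$, and $\operatorname{err}\le2\theta^{-2}$ always. By Proposition 2.8(1), the average over $Q$ of $\operatorname{err}(Q;a_{n,\theta},w_\theta(z_Q))$ has expectation at most $\epsilon^3$, for some negligible $\epsilon\ge r$. Call $Q$ *good* if its error is at most $\epsilon$. By Markov's inequality, with probability at least $1-\epsilon$ the other cubes have total volume at most $\epsilon$. We work on this event.

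Put $\delta=\epsilon^{1/(2p(d+1))}$. By Proposition 2.8(2), $w_\theta$ has negligible relative variation over distances $O(\delta)$. Jensen's inequality therefore shows that convolution with $J_\delta$ increases $\int_\Omega w_\theta|V|^p$ by a negligible proportion, for any vector field $V$.

If $b=a_{n,\theta}$, take $f_1=f*J_\delta$. Let $V=\langle\nabla f\rangle_Q$ on each good cube and $V=0$ elsewhere, and set $V_1=V*J_\delta$. Since $\nabla f-V$ has mean zero on good cubes,
$$\|\nabla f_1-V_1\|_\infty\le C\delta^{-d-1}(r+\epsilon^{1/p'})\|\nabla f\|_p.$$

If $b=w_\theta$, take $f_1=f*J_\delta+\sum_{Q\text{ good}}\phi_Q$, where $\phi_Q$ attains $\nu(Q,\xi_Q)$ and $\xi_Q=\langle\nabla f*J_\delta\rangle_Q$. Set $V_1=\xi_Q+\nabla\phi_Q$ on good cubes and $V_1=0$ elsewhere. The first and second derivatives of $f*J_\delta$ are bounded by $C\delta^{-d-1}\|\nabla f\|_p$, so
$$\|\nabla f_1-V_1\|_p\le C\delta^{-d-1}(r+\epsilon^{1/p})\|\nabla f\|_p.$$

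In both cases (2) shows that $\int b'|V_1|^p$ exceeds $\mathcal E(f;b)$ by at most a negligible proportion. Morrey's inequality gives
$$\|f-f*J_\delta\|_\infty\le C\delta^{1-d/p}\|\nabla f\|_p,\qquad\|\phi_Q\|_\infty\le Cr\theta^{-1}|\xi_Q|.$$
Hence $\|f_1-f\|_\infty$ and $\|\nabla f_1-V_1\|_p$ are negligible multiples of $\|\nabla f\|_p$.

Restore the constraints by adding multiples of $N$ fixed bump functions to $f_1$. Since $\|\nabla f\|_p^p\le\mathcal E(f;b)/\theta$, all the resulting relative errors in the energy are negligible. Choosing $\gamma$ small completes the proof. ∎

From now on we fix such a $\gamma$, with $12d\gamma\le1-d/p$, and put $\kappa=1/(5p)$.

### 3.2 Convergence of the Untruncated Model

The weight $a_n$ can be smaller than every power of $n$ in gaps of the sample. We first show that these gaps are enclosed by data.

Divide $\overline\Omega$ into closed *cells* of side $s$, where $1/s\in\mathbb N$, and put $k=\lceil\log n\rceil$. A cell is *occupied* if it contains an unlabelled data point, and *empty* otherwise. Two cells are *adjacent* if they share a face, and *$*$-adjacent* if they meet. A cell is *safe* if it lies in the bounding box of no $*$-connected set of fewer than $k$ empty cells. In particular safe cells are occupied. For each labelled point we fix one cell containing it.

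**Lemma 3.3.** *There is $C_1$ such that the following hold if $n$ is large, $ns^d\ge C_1$ and $s\le n^{-1/(2d)}$.*

1. *A given cell is unsafe with probability at most $Ce^{-cns^d}\le1/2$.*
2. *With probability at least $1-C/n$, every box $B$ with at least $k^2$ cells along each side contains a connected union $G_B$ of occupied cells which includes all safe cells of $B$, and for which every component of $B\setminus G_B$ has diameter at most $\sqrt d\,ks$.*

*Proof.* Any $l$ given cells are all empty with probability at most $e^{-clns^d}$. There are at most $C^l$ $*$-connected sets of $l$ cells whose bounding box contains a given cell. Summing over $l$ proves 1.

By the same bounds, a $*$-connected set of $k$ empty cells exists with probability at most $n(Ce^{-cns^d})^k\le1/n$. Cells spaced $3k$ apart can only be made unsafe by disjoint sets. A given row of $k^2$ cells therefore has no safe cell with probability at most $(Ce^{-cns^d})^{\lfloor k/3\rfloor}\le n^{-2}$. We exclude all these events.

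Let $G_B$ be the component of a safe cell among the occupied cells of $B$, under adjacency. Let $U$ be a component of the remaining cells of $B$, and let $S$ consist of the cells of $U$ adjacent to $G_B$. The cells of $S$ are empty. In a box of $\mathbb Z^d$, the outer boundary of a connected set within any one component of its complement is $*$-connected [24, Lemma 2]. So $S$ is $*$-connected and has fewer than $k$ cells.

Let $S'$ be the bounding box of $S$. Since $d\ge2$, the cells of $B$ outside $S'$ form a connected set. This set contains our safe cell and avoids $S$, so it avoids $U$. Thus $U\subset S'$. This bounds the diameter of $U$ and shows that it has no safe cell. Finally, each component of the point set $B\setminus G_B$ lies in one such $U$. ∎

**Lemma 3.4.** *There is $C_0$ such that, under the hypotheses of Lemma 3.2 with $\omega\ge C_0$, the following holds with probability at least $1-C(e^{-c\omega}+1/n)$. We have $a_n\le a_{n,\theta}$, and there is an admissible $\tilde f$ with*
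$$\|\tilde f-f_n\|_\infty\le\theta,\qquad\mathcal E(\tilde f;a_{n,\theta})\le(1+\theta^\kappa)\mathcal M(a_n).$$

*Proof.* Take the largest allowed $s$ with $ds^2\le\frac\gamma4h^2\log n$. Then $ns^d\ge c\omega$, $s/h\le L$, and $a_n\ge c\theta^{1/4}$ on occupied cells.

With the stated probability, Lemma 3.3(2) holds, the cells of the labelled points are safe, and, by Chernoff's bound, every ball of radius $h$ contains at most $(\log n)^4$ data points. The last property gives $a_n\le L$. Truncating the range changes the kernel sum by at most $ne^{-1/(2\theta^2)}$, so $a_n\le a_{n,\theta}\le a_n+\theta$.

Let $o(x)$ be the oscillation of $f_n$ on $B(x,s)\cap\Omega$. Let $B_x$ be the box of cells within $k^2$ cells of one containing $x$. A component of $B_x\setminus G_{B_x}$ that meets $B(x,s)$ has its relative boundary in $G_{B_x}$ and contains no labelled point. Lemma 3.1(3), followed by Morrey's inequality on each cell of $G_{B_x}$, gives
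$$o(x)^p\le\big(\operatorname{osc}_{G_{B_x}}f_n\big)^p\le Ls^{p-d}\theta^{-1/4}\int_{B_x}a_n|\nabla f_n|^p .$$
Since $\mathcal M(a_n)\le L$ and $s^{1-d/p}\le\theta^2$, we obtain
$$\|o\|_\infty\le\theta,\qquad\|o/s\|_p^p\le L\theta^{-1/4}\mathcal M(a_n). \tag{3}$$

Let $D(x)=\min_{i\le n}|x-x_i|/h$, and define $D_0>0$ by $e^{-D_0^2}=\theta^{1/2}$. Put
$$\chi=\min\{1,(D_0+1-D)_+\},\qquad\tilde f=\chi f_n+(1-\chi)\,f_n*J_s.$$
Then $\tilde f$ is admissible, $|\tilde f-f_n|\le o$, and
$$|\nabla\tilde f-\chi\nabla f_n|\le L\,(o/s)\,\mathbf 1_{\{D\ge D_0\}}.$$

Where $\chi>0$ we have $a_n\ge ce^{-(D_0+1)^2}\ge\theta^{2/3}$, so $a_{n,\theta}\le(1+\theta^{1/3})a_n$. Where $D\ge D_0$, summing the kernel over shells of width $h$ gives $a_{n,\theta}\le L\theta^{1/2}$. Minkowski's inequality and (3) now yield
$$\mathcal E(\tilde f;a_{n,\theta})^{1/p}\le\big(1+\theta^{1/3}+L\theta^{1/(4p)}\big)\mathcal M(a_n)^{1/p}.\qquad∎$$

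These two lemmas also remove the truncation from the effective weight.

**Lemma 3.5.** *After increasing $C_0$, if $n$ is large, $\theta=n^{-\gamma}$ and $C_0(\log n)^{-d/2}\le t\le(\log n)^3$, then*
$$|\log(A_\theta(t)/A(t))|\le C\theta^\kappa.$$
*In particular $A$ is continuous.*

*Proof.* Apply Lemmas 3.2 and 3.4 with $\rho\equiv1$ and $nh^d=t$, at both levels $\vartheta=\theta$ and $\vartheta=\theta^2$. On an event of positive probability,
$$\Big|\log\frac{\mathcal M(a_n)}{A_\vartheta(t)\mathcal M(1)}\Big|\le2\theta^\kappa$$
for both levels. Hence the deterministic numbers $\log A_\theta(t)$ and $\log A_{\theta^2}(t)$ differ by at most $4\theta^\kappa$.

The hypothesis on $t$ persists when $n$ is replaced by $n^2,n^4,\dots$. Summing along this sequence and using Proposition 2.8(3) gives the bound. Thus $A$ is a locally uniform limit of continuous functions. ∎

*Proof of Theorem 2.3.* We may assume that $n$ is large. Put $\theta=n^{-\gamma}$. If $\omega\ge C_0/\rho_-$, Lemma 3.5 gives $|\log(w_\theta/w)|\le C\theta^\kappa$. Take $\tilde f$ from Lemma 3.4, and let $f'$ be its image under Lemma 3.2 with $b=a_{n,\theta}$. Then
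$$\mathcal E(f';w)\le(1+C\theta^\kappa)\mathcal M(a_n)\le(1+C\theta^\kappa)\mathcal M(a_{n,\theta})\le(1+C\theta^\kappa)\mathcal M(w).$$
The last step uses Lemma 3.2 with $b=w_\theta$. Also $\|\nabla\tilde f\|_p^p\le C\theta^{-2}$, so $\|f'-f_n\|_\infty\le C\theta$.

By Theorem 2.7,
$$\frac{\sup w}{\inf w}\le L\exp(C\lambda^{-2/d})=Ln^{C\omega^{-2/d}}\le\theta^{-\kappa/2}$$
once $\omega$ exceeds a large constant. Lemma 3.1(1) gives $\|f'-f[w]\|_\infty\le C\theta^{\kappa/(2p)}$. ∎

### 3.3 Convergence to Mean Shift

*Proof of Theorem 2.4.* By Theorem 2.3 it suffices to consider $u_n=f[\Phi_n(\rho)]$, where $\Phi_n(t)=A(\lambda_nt)$. Theorem 2.7 gives
$$\Phi_n(t')/\Phi_n(t)\to\infty\qquad\text{whenever }0<t<t'. \tag{4}$$
Since $A$ is continuous, Lemma 3.1(2) lets us replace each $\Phi_n$ by a sufficiently close smooth non-decreasing function. Note that $\min_iy_i\le u_n\le\max_iy_i$.

*Part 1: the cluster.* Let $U$ be a component of $\{\rho>t\}$. Take a smooth connected domain $V\subset\subset U$ containing a labelled point, and a positive $t'$ with $t<t'<\inf_V\rho$. Put $\zeta=\mathbf 1_U\min\{1,(\rho-t)/(t'-t)\}$. The function $\zeta^p(u_n-y)$ vanishes at every labelled point. Testing the Euler–Lagrange equation with it gives
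$$\Phi_n(\inf\nolimits_V\rho)\int_V|\nabla u_n|^p\le p^p\int_\Omega\Phi_n(\rho)|u_n-y|^p|\nabla\zeta|^p\le C\Phi_n(t').$$
By (4) and Morrey's inequality, $u_n\to y$ uniformly on $V$.

*Part 2: a barrier along the flow.* Let $x\notin U$ lie in the basin. Flowing a small piece of $\{\rho=\rho(x)\}$ gives $C^1$ coordinates $(s,z)\in[-\eta,T]\times\overline{B(0,\eta)}$ on a tube $\mathcal T\subset\Omega$. In them $x=(0,0)$ and $\partial_s=\nabla\rho\cdot\nabla$. For small $\eta$, the tube contains no labelled point and no critical point of $\rho$, and its end $\{s=T\}$ lies in $U$.

Fix $\epsilon>0$ and consider
$$y+\epsilon(1+T-s)+M\big(|z|^2+\min\{s,0\}^2\big)$$
with $M$ large. Approximating this function in $C^1$ gives a smooth $\phi$ with $\nabla\phi\cdot\nabla\rho\le-\epsilon/2$ and $\phi(x)\le y+(2+T)\epsilon$. By Part 1, we may also arrange that $\phi\ge u_n+\epsilon/2$ on $\partial\mathcal T$ for large $n$.

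*Part 3: a supersolution.* We have no pointwise lower bound on $\ell_n=\Phi_n'/\Phi_n\ge0$, so we perturb the barrier in the manner of [13]. Let $\phi_n=\phi+\psi_n(\rho)$, where $|\psi_n'|\le\eta'$. For small $\eta'$ we have $\nabla\phi_n\cdot\nabla\rho\le-\epsilon/4$. Differentiation then gives
$$\frac{\operatorname{div}\big(\Phi_n(\rho)|\nabla\phi_n|^{p-2}\nabla\phi_n\big)}{\Phi_n(\rho)|\nabla\phi_n|^{p-2}}\le b\,\big(C_2+\psi_n''(\rho)-c_2\ell_n(\rho)\big), \tag{5}$$
where $b=|\nabla\rho|^2+(p-2)(\nabla\rho\cdot\nabla\phi_n)^2/|\nabla\phi_n|^2$ is bounded above and below on $\mathcal T$. The constants $c_2,C_2>0$ do not depend on $n$ or $\eta'$.

Divide $[\rho_-,\rho_+]$ into finitely many intervals $I$ of length at most $\eta'/C_2$. By (4), $c_2\int_I\ell_n\ge C_2|I|$ for every $I$ when $n$ is large. Define $\psi_n\in C^{1,1}$ by $\psi_n(\rho_-)=\psi_n'(\rho_-)=0$ and
$$\psi_n''=-C_2+C_2|I|\,\ell_n\Big/\!\int_I\ell_n\qquad\text{on }I.$$
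Then $\psi_n'$ vanishes at the endpoints of each $I$, so $|\psi_n'|\le\eta'$. The right side of (5) is non-positive, and $|\psi_n|\le\epsilon/2$ for small $\eta'$.

The comparison principle gives $u_n\le\phi+\epsilon/2$ in $\mathcal T$. Hence $\limsup u_n(z_n)\le y+(3+T)\epsilon$ whenever $z_n\to x$. Let $\epsilon\to0$ and repeat the argument for $-u_n$. ∎

### 3.4 Collapse and Consistency

*Proof of Theorem 2.5.* Put $\mu=\lambda^{-2/d}$, so that $\mu\ge c\log n$. Use cells with $C_1\le ns^d\le2C_1$. On occupied cells, $a_n\ge ce^{-C_3\mu}$.

Fix a large $M$. With probability at least $c(M)>0$, no unlabelled point lies within $3Mn^{-1/d}$ of any labelled point other than $x_i$. Conditionally on this event, the unlabelled points are independent with density at least $\rho_-$ near $x_i$. The proof of Lemma 3.3(1) shows that the cell of $x_i$ is then safe with probability at least $1/2$. Assume these two events and Lemma 3.3(2).

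Take a competitor equal to $y_j$ on $B(x_j,Mn^{-1/d})$ for $j\ne i$, and equal to $y_i$ outside the doubled balls. On the support of its gradient we have $a_n\le n^2e^{-M^2\mu}$. Thus $\mathcal M(a_n)\le Cn^{2+p/d}e^{-M^2\mu}$. Summing Morrey's inequality over the cells of $G=G_{\overline\Omega}$ gives
$$\operatorname{osc}_Gf_n\le Cn\big(n^{2+p/d}e^{-(M^2-C_3)\mu}\big)^{1/p}\le1/n$$
if $M$ is large. Since $x_i\in G$, we have $|f_n-y_i|\le1/n$ on $G$. Lemma 3.1(3) extends this to every component of $\overline\Omega\setminus G$ without a labelled point. The other components have diameter at most $Cn^{-1/d}\log n$. ∎

*Proof of Corollary 2.6.* We argue along subsequences.

If $\lambda_n\ge(\log n)^2$, Bernstein's inequality on a grid of mesh $n^{-2}$ gives $\|\rho_{n,h}-\mathbb E\rho_{n,h}\|_\infty\to0$ in probability. The mean is bounded above and below on $\Omega$ and tends to $\rho$ pointwise, so Lemma 3.1(2) gives consistency.

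If $\omega_n$ is bounded, Theorem 2.5 rules out consistency, since $f[\rho^2]$ is continuous and non-constant.

It remains to consider $\omega_n\to\infty$ and $\lambda_n\le(\log n)^2$, where Theorem 2.3 applies. For uniform $\rho$ we have $f[A(\lambda_n)]=f[1]$, which proves (ii). If $\lambda_n\to\infty$, then $A(\lambda_n\rho)/\lambda_n^2\to\rho^2$ uniformly and the scheme is consistent.

Suppose finally that $\lambda_n$ is bounded. Take $N=2$ and $\ell(x)=(x-x_2)\cdot e_1$, with $\ell(x_1)>0$. Let $\rho_0(x)=\frac12+x\cdot e_1$, and let $\hat\rho$ be a Lipschitz density supported in $\{\ell>\ell(x_1)\}$. Put $\rho_\epsilon=\epsilon\rho_0+(1-\epsilon)\hat\rho$. We use competitors that pass from $y_2$ to $y_1$ across a thin slab $\{0<\ell<\eta\}$.

One such competitor gives $\mathcal M(\rho_\epsilon^2)\le C\epsilon^2$, so the functions $f[\rho_\epsilon^2]$ are equicontinuous. Fix $z$ with $\ell(z)>0$ at which they are all within $|y_1-y_2|/3$ of $y_2$. Now take $2\eta<\min\{\ell(z),\ell(x_1)\}$ and $t=\rho_0(x_2)$. Then
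$$\int_{\{\ell>2\eta\}}\big|\nabla f[A(\lambda_n\rho_\epsilon)]\big|^p\le C_\eta\frac{A(\lambda_n\epsilon(t+\eta))}{A(\lambda_n\epsilon(t+2\eta))}.$$
By Theorem 2.7, the right side tends to zero with $\epsilon$, uniformly in $n$. For a small fixed $\epsilon$, the value $f[A(\lambda_n\rho_\epsilon)](z)$ is therefore within $|y_1-y_2|/3$ of $y_1$. The scheme is inconsistent for $\rho_\epsilon$. ∎

## 4 Homogenisation of Density Estimates

This section does not use Section 3.

### 4.1 An Estimate with Polynomial Dependence on the Contrast

**Proposition 4.1.** *Let $1\le a\le\Theta$ be a random field whose law is invariant under all isometries of $\mathbb R^d$. Assume that its restrictions to sets at distance greater than one are independent. Then*
$$\mathbb E\operatorname{err}(Q_R;a,\hom(a))\le C\Theta^CR^{-c},$$
*where $c,C$ depend only on $p$ and $d$.*

*Proof.* Normalise so that $\hom(a)=1$; then $\Theta^{-1}\le a\le\Theta$. Write $W(\xi)=a|\xi|^p/p$ and $W^*(\eta)=a^{1-p'}|\eta|^{p'}/p'$, and define
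$$\nu^*(Q,\eta)=p'\sup_{v\in W^{1,p}(Q)}\langle\eta\cdot\nabla v-W(\nabla v)\rangle_Q.$$
The functions $\nu(Q,\cdot)$ and $\nu^*(Q,\cdot)$ are even, convex, and homogeneous of degrees $p$ and $p'$. They are at most $\Theta$ on the unit sphere. Each is bounded by its volume-weighted average over any countable partition of $Q$ into cubes.

We have $\mathbb E\nu(Q_{2^k},e_1)\downarrow1$. Since $\nu(Q,e_1)/p+\nu^*(Q,e_1)/p'\ge1$, the non-increasing sequence $\mathbb E\nu^*(Q_{2^k},e_1)$ is also at least $1$.

Let $q=8(d+1)$, and write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. For $k\in\mathbb Z$ put
$$\alpha_k=1+\|(\nu(Q_{2^k},e_1)-1)_+\|_q,\qquad\beta_k=1+\|(\nu^*(Q_{2^k},e_1)-1)_+\|_q,\qquad P_k=\alpha_k\beta_k-1.$$
These sequences are non-increasing, and $P_k\le\Theta^2$. We claim that there are $\sigma\in(0,\frac1{16}]$ and $m_0$, depending only on $p$ and $d$, such that no $m\ge m_0$ satisfies
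$$P_m>0\quad\text{and}\quad P_{m-j}\le2^{\sigma j}P_m\ \text{ for all }j\ge0. \tag{6}$$

Suppose that (6) holds. Write $\alpha=\alpha_m$, $\beta=\beta_m$ and $\Delta=P_m/(1+P_m)$. Let $\tau=\epsilon\Delta$, where $\epsilon$ is small; the constants $C$ below do not depend on $\epsilon$. Monotonicity and (6) give
$$\alpha_{m-j}-\alpha\le(2^{\sigma j}-1)\alpha\Delta,\qquad\alpha_{m-j}-1\le2^{\sigma j}\alpha\Delta. \tag{7}$$
Parts 1–3 are written for $(\nu,\alpha,p)$ and apply without change to $(\nu^*,\beta,p')$.

*Part 1: an upper bound in each direction.* For $\sigma$ small and $m_0$ large in terms of $\epsilon$, every cube $Q$ of side $2^{m-j}$ and every unit vector $\xi$ satisfy
$$\|(\nu(Q,\xi)/\alpha-1)_+\|_q\le\epsilon^3\Delta\,2^{j/8}. \tag{8}$$
To see this, take a dyadic grid with an axis parallel to $\xi$. Partition $Q$, up to a null set, into maximal grid cubes of side at most $2^{m-j-I}$. For $i>I$, those of side $2^{m-j-i}$ fill a fraction at most $C2^{-i}$ of $Q$. By isotropy, $\nu(\cdot,\xi)$ on a grid cube of side $2^k$ has the law of $\nu(Q_{2^k},e_1)$.

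Taking $I=0$, subadditivity and (7) bound the left side of (8) by $C\Delta2^{\sigma j}$. This suffices for $j\ge j_0(\epsilon)$.

Now let $j<j_0$ and $m_0>j_0+I$. The largest cubes split into $2^d$ families, each consisting of independent cubes. Their contribution to the weighted average of $(\nu-1)_+$ has mean at most $\alpha_{m-j-I}-1$. By the Marcinkiewicz–Zygmund inequality, it deviates from its mean by at most $C2^{-Id/2}(\alpha_{m-j-I}-1)$ in $L^q$. Adding the smaller cubes and using (7), the left side of (8) is at most
$$\Delta\big(2^{\sigma(j+I)}-1+C2^{-I}2^{\sigma(j+I)}\big).$$
Choose $I$ large, and then $\sigma$ small.

*Part 2: a lower bound on the top cube.* Write $\nu=\nu(Q_{2^m},e_1)$. We show that
$$\mathbb P\big(\nu<\alpha(1-\tau)\big)\le q\epsilon. \tag{9}$$
Let $X=(\nu-1)_+$ and $x=\alpha-1=\|X\|_q$. Since $\mathbb E\nu\ge1$, we have $\mathbb E(\alpha-\nu)_+\le2x$. This gives (9) if $x<\epsilon^2\alpha\Delta$.

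Otherwise, (8) gives $\|X\wedge x\|_q\ge x-\epsilon^3\alpha\Delta$, and so
$$\mathbb E(X\wedge x)\ge x^{1-q}\,\mathbb E(X\wedge x)^q\ge x-q\epsilon^3\alpha\Delta.$$
On the event in (9) we have $x-X\ge\min\{x,\alpha\tau\}\ge\epsilon^2\alpha\Delta$. Markov's inequality gives (9) again.

*Part 3: all directions at once.* Let $\Psi_r(0)=0$, with $\Psi_r'(t)=t$ for $t\le1$ and $\Psi_r'(t)=t^{r-1}$ for $t\ge1$. Then $\Psi_p$ and $\Psi_{p'}$ are convex conjugates. For a dyadic subcube $Q$ of $Q_{2^m}$ of generation $j$, define
$$F(\zeta)=\frac{\nu(Q,e_1+\zeta)}{p\alpha}-\frac1p-\zeta\cdot e_1,\qquad Z(\xi)=\Big(\frac{\nu(Q,\xi/|\xi|)}{\alpha}-1\Big)_+,$$
with $Z(0)=0$. Put
$$Y=1+\sum_iZ(e_i)+\frac1\tau\sum_{l\ge0}\sum_{i,\pm}4^{-l}Z\big(e_1\pm2^l\sqrt\tau\,e_i\big).$$
By (8), $\|Y\|_q\le C2^{j/8}$.

For $|\zeta|\le2$ we have $F(\zeta)\le C|\zeta|^2+CZ(e_1+\zeta)$. If $|\zeta|_1\le1$, take the least $l\ge0$ for which $\zeta$ lies in the convex hull of the points $\pm2^l\sqrt\tau e_i$. Convexity gives $F(\zeta)\le C4^l\tau Y\le CY(\tau+|\zeta|^2)$. If $|\zeta|_1>1$, convexity and homogeneity give $F(\zeta)\le CY|\zeta|^p$.

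There are $2^{dj}$ cubes of generation $j$, and $q/8=d+1$. A union bound shows that, with probability at least $3/4$,
$$F(\zeta)\le M_j\big(\tau+\Psi_p(|\zeta|)\big)\quad\text{for all }j,Q,\zeta,\qquad\text{where }M_j=C2^{j/4}\ge1. \tag{10}$$

*Part 4: the extremal fields are weakly close to constants.* For small $\epsilon$, there is a realisation in which (10) holds and the event in (9) fails, both for $\nu$ and for $\nu^*$. Fix it, and rescale $Q_{2^m}$ to $Q_1$.

Let $g=a|e_1+\nabla\phi|^{p-2}(e_1+\nabla\phi)$, where $\phi$ attains $\nu(Q_1,e_1)$, and let $v$ attain $\nu^*(Q_1,e_1)$. Since $\operatorname{div}g=0$, every subcube $Q$ and every $\xi$ satisfy
$$\langle g\cdot\xi-W^*(g)\rangle_Q\le\frac{\nu(Q,\xi)}p,\qquad\langle\xi\cdot\nabla v-W(\nabla v)\rangle_Q\le\frac{\nu^*(Q,\xi)}{p'}.$$
Both are equalities when $Q=Q_1$ and $\xi=e_1$. Set
$$G=\frac g\alpha-e_1,\quad H=\frac{\nabla v}\beta-e_1,\quad\delta=\frac1p-\frac{g\cdot e_1-W^*(g)}\alpha,\quad\delta'=\frac1{p'}-\frac{e_1\cdot\nabla v-W(\nabla v)}\beta,$$
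all extended by zero outside $Q_1$. Then $\int\delta\le\tau$ and $\int\delta'\le\tau$.

Let $\mathsf E_j$ denote averaging over the cubes of generation $j$. By (10),
$$\mathsf E_jG\cdot\zeta\le\mathsf E_j\delta+M_j\big(\tau+\Psi_p(|\zeta|)\big).$$
Optimising over $\zeta$ gives $0\le M_j\Psi_{p'}(|\mathsf E_jG|/M_j)\le\mathsf E_j\delta+M_j\tau$. The same argument applies to $H$ and $\delta'$.

Introduce the Luxemburg norms $\|V\|_{(r)}=\inf\{t>0:\int\Psi_r(|V|/t)\le2\tau\}$. They are translation invariant and satisfy $\int|V||V'|\le4\tau\|V\|_{(p)}\|V'\|_{(p')}$. Integrating the preceding inequalities gives
$$\|\mathsf E_jG\|_{(p')},\ \|\mathsf E_jH\|_{(p)}\le M_j,\qquad\|\mathsf E_j\delta\|_{L^1},\ \|\mathsf E_j\delta'\|_{L^1}\le3M_j\tau. \tag{11}$$
By Jensen's inequality, $\mathsf E_jG$ and $\mathsf E_jH$ have $L^1$ norms at most $2M_j\sqrt\tau$.

Fix $0\le\varphi\in C_c^\infty(Q_1)$ with $\int\varphi=1$. Telescoping in $j$ gives $|\int\varphi V|\le C\sum_j2^{-j}\|\mathsf E_jV\|_{L^1}$. Hence
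$$\Big|\int\varphi G\Big|+\Big|\int\varphi H\Big|\le C\sqrt\tau,\qquad\Big|\int\varphi(\delta+\delta')\Big|\le C\tau. \tag{12}$$

*Part 5: a div–curl estimate.* We show that
$$\Big|\int\varphi\,G\cdot H\Big|\le C\tau. \tag{13}$$
For a kernel $\Gamma\in C_c^\infty$, write $\Gamma^{(j)}=2^{jd}\Gamma(2^j\cdot)$. Telescoping from generation $j$ gives
$$|\Gamma^{(j)}*H|\le C\sum_{i\ge j}2^{j-i}\,\chi_j*|\mathsf E_iH|,$$
where $\chi_j$ is the normalised indicator of a ball of radius $C2^{-j}$. The same holds for $G$. By (11),
$$\|\Gamma^{(j)}*G\|_{(p')}+\|\Gamma^{(j)}*H\|_{(p)}\le C2^{j/4}. \tag{14}$$

Let $J$ be a mollifier supported in a ball of radius less than $\operatorname{dist}(\operatorname{supp}\varphi,\partial Q_1)$, and take $\Gamma(x)=x\int_1^2t^{d-1}J(tx)\,dt$. Then $J^{(j+1)}-J^{(j)}=2^{-j}\operatorname{div}\Gamma^{(j)}$. Put $G^j=J^{(j)}*G$ and $H^j=J^{(j)}*H$. In $Q_1$ the field $H$ is a gradient and $G$ is divergence free. Near $\operatorname{supp}\varphi$ we therefore have
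$$H^{j+1}-H^j=2^{-j}\nabla\sum_l\Gamma_l^{(j)}*H_l,\qquad(G^{j+1}-G^j)_i=2^{-j}\sum_l\partial_l\big(\Gamma_l^{(j)}*G_i-\Gamma_i^{(j)}*G_l\big).$$
Pair the first identity with $\varphi G^{j+1}$ and the second with $\varphi H^j$, and integrate by parts. Only derivatives of $\varphi$ survive, because $G^{j+1}$ is divergence free and the last bracket is antisymmetric. By (14),
$$\Big|\int\varphi\,(G^{j+1}\cdot H^{j+1}-G^j\cdot H^j)\Big|\le C\tau2^{-j/2},\qquad\Big|\int\varphi\,G^0\cdot H^0\Big|\le C\tau.$$
Summing over $j$ proves (13).

*Part 6: conclusion.* Young's inequality for $\alpha^{-1/p'}g$ and $\beta^{-1/p}\nabla v$ reads
$$\alpha^{1/p}\beta^{1/p'}(e_1+G)\cdot(e_1+H)\le\frac{W^*(g)}\alpha+\frac{W(\nabla v)}\beta=1+e_1\cdot(G+H)+\delta+\delta'.$$
Let $S=\int\varphi\,(e_1+G)\cdot(e_1+H)$. By (12) and (13), $S\ge1/2$ and $(\alpha^{1/p}\beta^{1/p'}-1)S\le C\epsilon\Delta$. On the other hand,
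$$\alpha^{1/p}\beta^{1/p'}-1\ge(1+P_m)^{1/p}-1\ge\Delta/p.$$
For small $\epsilon$ this is a contradiction, which proves the claim.

If $P_m>0$, a maximiser of $2^{\sigma k}P_k$ over $k\le m$ satisfies (6), and so is less than $m_0$. Hence $P_m\le C\Theta^22^{-\sigma m}$ for every $m$. The partition of Part 1 then gives $\mathbb E(\nu(Q_R,\xi)-1)_+\le C\Theta^2R^{-\sigma}$ for each unit vector $\xi$, and likewise for $\nu^*$.

Both functions are $C\Theta$-Lipschitz on the sphere. A net of mesh $R^{-\sigma/d}$ bounds the expected suprema over $\xi$ by $C\Theta^2R^{-\sigma/d}$. Finally, if $\nu^*(Q,\cdot)\le1+e'$ on the sphere, the Legendre transform gives the second inequality of (2) with $1+e=(1+e')^{p-1}$. As $1+e'\le\Theta$, the proposition follows. ∎

### 4.2 Convergence of the Truncated Weight

*Proof of Proposition 2.8.* The field $a_\theta[\Pi_t]$ has contrast at most $2\theta^{-2}$ and range of dependence $2/\theta$. Statement 1 is therefore Proposition 4.1 after rescaling.

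The processes $\Pi_t$ and $\Pi_{t'}$ can be coupled to agree within distance $1/\theta$ of $Q_R$, except with probability $|t-t'|(R+2/\theta)^d$. Together with statement 1, this gives
$$|A_\theta(t)-A_\theta(t')|\le C\theta^{-C}\big(R^{-c}+|t-t'|R^d\big)\qquad\text{for }R\ge1.$$
Optimising over $R$ proves statement 2.

Since $a_\theta\le a+\theta$, letting $\theta\to0$ at fixed $R$ and then minimising over $R$ gives $\limsup A_\theta(t)\le A(t)$. Conversely, the minimiser for $a_\theta$ has $\langle|e_1+\nabla\phi|^p\rangle_{Q_R}\le2\theta^{-2}$. Using it as a competitor for $a$ gives
$$A(t)\le A_\theta(t)+C\theta^{-C}R^{-c}+2\theta^{-2}\,\mathbb E\sup_{Q_R}(a-a_\theta)_+.$$
The variable $\sup_{Q_1}a$ has all moments, and $K$ has Gaussian tails. The last expectation is therefore at most $C_{l,t}R^d\theta^l$ for every $l$. Taking $R$ to be a large power of $1/\theta$ proves statement 3. ∎

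### 4.3 The Dense and Sparse Limits

*Proof of Theorem 2.7.* Adding points increases $a[X]$, so $A$ is non-decreasing.

*Large $t$.* Put $S=\sum_{z\in\Pi_t}K(z)$. The affine competitor gives an upper bound, and the inequalities of Hölder and Jensen give a lower bound:
$$\big(\mathbb ES^{-2/(p-1)}\big)^{1-p}\le A(t)\le\mathbb ES^2=t^2+t\|K\|_2^2.$$
The Laplace transform of $S$ gives $\mathbb P(S<(1-\epsilon)t)\le e^{-c\epsilon^2t}$. With $D=\operatorname{dist}(0,\Pi_t)$ we also have $\mathbb ES^{-4/(p-1)}\le C\,\mathbb Ee^{2D^2}\le C$ for large $t$, because $d\ge2$. By Cauchy–Schwarz, $\limsup\mathbb E(S/t)^{-2/(p-1)}\le1$. Hence $A(t)/t^2\to1$.

*Small $t$.* Put $\mu=t^{-2/d}$. By scaling, $A(t)=\hom(b_\mu)$, where
$$b_\mu=(2\pi)^{-d}\Big(\sum_{z\in\Pi_1}e^{-\mu|\cdot-z|^2/2}\Big)^2.$$
Let $O_r=\bigcup_{z\in\Pi_1}B(z,r)$. We use two facts from continuum percolation.

- If $r<r_c$, the diameter of the component of $O_r$ containing a given point has an exponential tail [21, Section 10.1].
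- If $r>r_c$, join points of $\Pi_1$ at distance at most $2r$. With probability tending to one as $R\to\infty$, there are at least $c_rR^{d-1}$ vertex-disjoint paths that cross $Q_R$ in direction $e_1$ and have all interior vertices in $Q_R$ ([23]; see also [15, Corollary 2.4]).

For the upper bound, let $r<r'<r_c$ and
$$\zeta=\min\{1,(r'-\operatorname{dist}(\cdot,\Pi_1))_+/(r'-r)\}.$$
On each component $\mathcal C$ of $O_{r'}$ put $\chi(x)=\zeta(x)\inf_{z\in\mathcal C}(z-x)\cdot e_1$, and put $\chi=0$ elsewhere. This field is stationary, $\chi$ and $\nabla\chi$ have all moments, and $e_1+\nabla\chi=0$ on $O_r$. Off $O_r$ we have $b_\mu\le e^{-(\mu-1)r^2}b_1$ for $\mu\ge1$. Cutting $\chi$ off within unit distance of $\partial Q_R$ and letting $R\to\infty$ gives
$$A(t)\le\mathbb E\big[b_\mu|e_1+\nabla\chi|^p\big]\le C_re^{-\mu r^2}.$$

For the lower bound, let $r>r_c$ and $u=x\cdot e_1+\phi$, with $\phi\in W_0^{1,p}(Q_R)$ extended by zero. Along each crossing, Morrey's inequality gives $R\le C\sum_z\|\nabla u\|_{L^p(B(z,r))}$. Let $m_z=\#(\Pi_1\cap B(z,2r))$, so that $\sum_zm_z^{-1}\mathbf 1_{B(z,r)}\le\mathbf 1_{O_r}$. Let $Q'$ be the $3r$-neighbourhood of $Q_R$. Summing over the crossings and applying Hölder's inequality gives
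$$cR^d\le\Big(\int_{O_r\cap Q'}|\nabla u|^p\Big)^{1/p}\Big(\sum_{z\in\Pi_1\cap Q'}m_z^{p'-1}\Big)^{1/p'}.$$
The last sum has expectation $O(R^d)$, and $Q'\setminus Q_R$ contributes $O(R^{d-1})$ to the integral. For large $R$, with probability at least $1/2$, every such $u$ therefore satisfies $\int_{O_r\cap Q_R}|\nabla u|^p\ge cR^d$.

Since $b_\mu\ge(2\pi)^{-d}e^{-\mu r^2}$ on $O_r$, we obtain $A(t)\ge c_re^{-\mu r^2}>0$ for every $t>0$. Letting $r\to r_c$ from both sides completes the proof. ∎

## 5 Conclusions and Future Work

The plug-in scheme of [10] keeps a deterministic meaning well after its density estimate has ceased to converge. It is consistent for all densities exactly when $nh^d\to\infty$, and asymptotically deterministic exactly when $nh^d(\log n)^{d/2}\to\infty$. Between these thresholds, undersmoothing makes the energy exponentially sensitive to the density and turns interpolation into mode-based clustering.

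Several questions remain open. We have treated only the cube and the Gaussian kernel, and have not optimised the exponent in Theorem 2.3. Theorem 2.4 does not cover modes that lie in no pure cluster. Theorem 2.5 shows that the output is random but does not identify its limiting law. It would also be useful to compute $A$ numerically, since its departure from $t^2$ governs the bias caused by undersmoothing.

## References

1. V. Ambegaokar, B. I. Halperin and J. S. Langer. Hopping conductivity in disordered systems. *Phys. Rev. B* 4, 1971.
2. E. Arias-Castro, D. Mason and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* 17, 2016.
3. S. Armstrong and T. Kuusi. Renormalization group and elliptic homogenization in high contrast. arXiv:2405.10732.
4. S. Armstrong, T. Kuusi and A. Loher. Homogenization at a polynomial scale in high contrast. arXiv:2609.27647.
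5. S. Armstrong and C. Smart. Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.
6. S. Armstrong and R. Venkatraman. Quantitative homogenization and large-scale regularity of Poisson point clouds. Preprint, 2023.
7. A. Braides and M. Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson point clouds. *J. Nonlinear Sci.* 33, 2023.
8. Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
9. N. Clozeau and A. Gloria. Quantitative nonlinear homogenization: control of oscillations. arXiv:2104.04263.
10. O. M. Crook, T. Hurst, C.-B. Schönlieb, M. Thorpe and K. C. Zygalakis. PDE-inspired algorithms for semi-supervised learning on point clouds. arXiv:1909.10221.
11. G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* 368, 1986.
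12. L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11, 1983.
13. L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A* 111, 1989.
14. A. Faggionato. Mott's law for the v.r.h. random resistor network and for Mott's random walk. Preprint, 2023.
15. A. Faggionato and H. A. Mimun. Left-right crossings in the Miller–Abrahams random resistor network and in generalized Boolean models. arXiv:1912.07482.
16. K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.
17. N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
18. E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.
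19. K. M. Golden and S. M. Kozlov. Critical path analysis of transport in highly disordered random media. In *Homogenization*, World Scientific, 1999.
20. J. A. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.* 76, 1981.
21. M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
22. D. Slepčev and M. Thorpe. Analysis of $p$-Laplacian regularization in semi-supervised learning. *SIAM J. Math. Anal.* 51, 2019.
23. H. Tanemura. Behavior of the supercritical phase of a continuum percolation model on $\mathbb R^d$. *J. Appl. Probab.* 30, 1993.
24. Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141, 2013.
25. A. Weihs, J. Fadili and M. Thorpe. Discrete-to-continuum rates of convergence for $p$-Laplacian regularization. arXiv:2310.12691.
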